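# Borrowing Strength across Quantiles in Misspecified Sparse Quantile Regression: Minimax and Statistical Query Rates up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint analysis of several regression quantiles is meant to improve on separate fits. We study how much it can improve prediction in high dimensions when no quantile model is assumed, and how much of the gain can be computed. The check loss is averaged over $K$ equally spaced levels in a fixed compact subinterval of $(0,1)$, and is compared with that of the best $s$-sparse plane at each level. The $p$ covariates are sub-Gaussian and well conditioned. The response needs only a bounded first moment. All rates below hold up to logarithmic factors, for $n\ge s$ observations.

Without a limit on computation, the excess loss is at most $\sqrt{s/n}\,(1/K+\sqrt{s/n})$. An estimator computed by polynomially many linear programs, without knowledge of $s$, attains $\sqrt{s/n}\,\min\{1,\,1/K+\sqrt{s/n}+s^2/n\}$. When $p\ge s^2$ and $s$ exceeds a squared logarithm, the first rate is minimax and the second is the optimal rate for statistical query algorithms with polynomially many queries. For such algorithms, the gain from a fine grid of levels begins at $n\approx s^2$ and is complete only at $n\approx s^3$.

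Keywords: Computational barrier; Linear programming; Misspecification; Oracle inequality; Quantile regression; Rearrangement

## 1. Introduction

Regression quantiles (Koenker and Bassett, 1978) are usually wanted at several levels, and many methods share information among the levels. Zou and Yuan (2008) estimated slopes common to all of them. Jiang, Bondell and Wang (2014) used fused penalties to select variables and merge neighboring slopes. They studied a correctly specified model of fixed dimension, reported lower out-of-sample check loss on economic growth data, and left high dimensions open. Their work raises two questions. How much can the use of several levels reduce prediction error when nothing is known about the conditional distribution? Can that reduction be obtained by linear programming?

Existing fast rates depend on curvature of the expected check loss. Belloni and Chernozhukov (2011) and Tan, Wang and Zhou (2022) obtained squared errors of order $s\log p/n$ in sparse quantile models with a conditional density bounded below. Steinwart and Christmann (2011) used a condition on the mass near the conditional quantile. V'yugin and Trunov (2019) needed no density condition to aggregate finitely many complete distribution forecasts of a bounded response. Berrisch and Ziel (2023) let the combination of forecasts depend on the level. None of these works treats sparse regression with an arbitrary conditional distribution.

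We answer the two questions up to logarithmic factors, for well-conditioned sub-Gaussian covariates and a response with bounded first moment. Lower bounds require $p\ge s^2$ and $s$ at least a squared logarithm.

- An estimator that reports one plane per level, fused or not, has worst-case excess loss at least $\sqrt{s/n}$ for every $K$.
- A general estimator can divide this by $\min(K,\sqrt{n/s})$, and by no more.
- Linear programming can divide it by $\min(K,\sqrt{n/s},n/s^2)$ once $n\ge s^2$. Statistical query algorithms with polynomially many queries can do the same, and no better.

The main construction is a linear program with two possible outcomes. Either it certifies that the separate lasso fits are accurate, or it finds covariate values at which the fitted quantiles can be spread apart at little cost. In the second case, sorting the spread values across levels gives a predictor at least as good as every sparse linear model.

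Several ingredients come from earlier work. Sorting is known to improve quantile estimates (Chernozhukov, Fernández-Val and Galichon, 2010; Fakoor et al., 2023). The idea of profiting from two distant near-minimizers appears in aggregation (Audibert, 2007; Lecué and Mendelson, 2009) and in classification with abstention (Bousquet and Zhivotovskiy, 2021). Our matrix relaxation follows d'Aspremont et al. (2007), and its generalization bound uses the method of Schapire et al. (1998).

The computational lower bound uses the correlation argument of Feldman et al. (2017), with a hidden direction as in Diakonikolas, Kane and Stewart (2017). Sparse directions of small variance were used as a source of hardness by Brennan and Bresler (2020), and for sparse least squares by Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). Those least squares results concern ill-conditioned designs. Here the design is well conditioned, and the gap arises only when several levels are used.

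Section 2 gives the estimators and their guarantees, Section 3 the lower bounds, and Section 4 a discussion. Proofs are in the Appendix.

## 2. Proposed Method

### 2.1. Model Setup

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $n\ge2$ and $X\in\mathbb R^p$. Put $z=(1,X^T)^T$. Fix $0<a<b<1$ and let $\tau_k=a+(b-a)(k-\tfrac12)/K$ for $k=1,\dots,K$. The check function is $\rho_\tau(e)=\tau e+(-e)_+$. For a predictor $f=(f_1,\dots,f_K)$, define
$$R_k(f_k)=E\rho_{\tau_k}\{Y-f_k(X)\},\qquad R(f)=\frac1K\sum_{k=1}^K R_k(f_k).$$
Up to normalization, $R$ is the expected value of the prediction error used by Jiang, Bondell and Wang (2014).

Write $R_k(\theta)$ for the risk of the plane $z^T\theta$, and $\hat R_k(\theta)$ for its empirical version. For $s=1,\dots,n$, let $\theta^*_{ks}$ minimize $R_k$ over vectors with at most $s$ nonzero entries. The excess loss is
$$\mathcal E_s(f)=R(f)-\frac1K\sum_{k=1}^K R_k(\theta^*_{ks}).$$
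The benchmark may select different variables at different levels. It is therefore at least as good as any fused or group-sparse model with $s$ coefficients per level.

Let $\|\cdot\|$ be the Euclidean norm. For a known constant $\kappa\ge4$, we assume:

**(A1)** $E|Y|\le1$.

**(A2)** $E\exp\{(z^Tu)^2/\kappa^2\}\le2$ whenever $\|u\|=1$.

**(A3)** $E|z^Tu|\ge1/\kappa$ whenever $\|u\|=1$.

Condition (A1) fixes the scale. Given (A2), condition (A3) amounts to a lower bound on the eigenvalues of $Ezz^T$. The conditional quantiles need not be linear, and $Y$ need not have a density. Constants $C,c>0$ depend only on $(\kappa,a,b)$. The two rates of interest are
$$\psi_s=\sqrt{\frac sn}\min\Big\{1,\frac1K+\sqrt{\frac sn}\Big\},\qquad \tilde\psi_s=\sqrt{\frac sn}\min\Big\{1,\frac1K+\sqrt{\frac sn}+\frac{s^2}n\Big\}.$$

Information passes between levels through one operation. Given $q^-,q^+\in\mathbb R^K$, sort their $2K$ entries as $v_1\le\dots\le v_{2K}$. Their *merge* is the vector with entries $(v_{2k-1}+v_{2k})/2$. Write $\ell(q,y)=K^{-1}\sum_k\rho_{\tau_k}(y-q_k)$.

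**Proposition 1.** *Let $q$ be the merge, $D=K^{-1}\sum_k|q_k^+-q_k^-|$ and $W=v_{2K}-v_1$. For every $y$, with $0/0=0$,*
$$\ell(q,y)\le\frac{\ell(q^-,y)+\ell(q^+,y)}2-\frac{b-a}8\Big(\frac{D^2}W-\frac DK\Big).$$

### 2.2. Sorted Exhaustive Lasso Estimator

Let $A$ be a sufficiently large constant depending on $(\kappa,a,b)$, and put
$$\Lambda=\log(3npK),\qquad L=A\sqrt\Lambda,\qquad \eta=L^3/\sqrt n,\qquad\gamma_s=\eta\sqrt s.$$
Let $\mathcal R$ be the set of radii $L2^{-j}$, $j=0,1,\dots$, that are at least $1/n$. Both of our estimators take three steps.

*Step 1.* At each level, compute
$$\hat\theta_k\in\arg\min_\theta\{\hat R_k(\theta)+4\eta\|\theta\|_1\}.\tag{1}$$

*Step 2.* For each $k$ and $s$, let $r_{ks}$ be the largest $r\in\mathcal R$ that passes a test specified below. The test also supplies two functions $f^\pm_{ks}$. If no radius passes, set $r_{ks}=0$ and $f^\pm_{ks}=z^T\hat\theta_k$.

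*Step 3.* With $\zeta_s$ specified below, put
$$T_s=L^{13}(\gamma_s+\zeta_s+1/K).$$
Let $\hat s$ be the largest $s$ with $K^{-1}\sum_kr_{ks}\ge T_s$. At each covariate value, predict by merging $(f^-_{k\hat s})_k$ and $(f^+_{k\hat s})_k$. If there is no such $s$, report the planes (1).

The Sorted Exhaustive Lasso (SEL) takes $\zeta_s=0$. A radius $r$ passes if the polytope
$$\|u\|_1\le4\sqrt s,\qquad \hat R_k(\hat\theta_k+ru)\le\hat R_k(\hat\theta_k)+8\gamma_sr\tag{2}$$
contains a point $u$ with $\|u\|\ge1/2$. The two functions are then
$$f^-=z^T\hat\theta_k,\qquad f^+=z^T\{\hat\theta_k+ru/\max(1,\|u\|)\}.\tag{3}$$

**Theorem 1.** *Under (A1)–(A3), with probability at least $1-1/n$,*
$$\mathcal E_s(\hat f_{SEL})\le C\Lambda^{13}\psi_s\quad\text{for all }s=1,\dots,n.$$

### 2.3. Sorted Lifted Lasso Estimator

The SEL test maximizes a norm over a polytope. The Sorted Lifted Lasso (SLL) replaces it by a linear feasibility problem, and takes $\zeta_s=L^{10}s^2/n$.

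Fix $k$ and let $e_i=y_i-z_i^T\hat\theta_k$. The dual of (1) supplies $\omega_i\in[0,1]$ such that $\omega_i=0$ if $e_i>0$, $\omega_i=1$ if $e_i<0$, and
$$\Big\|\frac1n\sum_i(\omega_i-\tau_k)z_i\Big\|_\infty\le4\eta.\tag{4}$$
Set $\sigma_i=1$ if $\omega_i\le1/2$, and $\sigma_i=-1$ otherwise. For a $(p+1)\times(p+1)$ matrix $M$, let $\|M\|_1$ be the sum of its absolute entries. Put
$$h=\frac r{16L^2},\qquad\varphi_i(u,M)=z_i^TMz_i+L^2\sigma_iz_i^Tu-\frac14.$$
A radius $r$ passes if some $(u,M)$ satisfies (2) and
$$\|M\|_1\le16Ls,\qquad\frac1n\sum_i\min(z_i^TMz_i,L)\ge2,\qquad\frac1n\sum_{i:|e_i|\le2h}\varphi_i(u,M)_+\le L^3\gamma_s.\tag{5}$$
Take any solution. If $\|u\|\ge1/(8L^3)$, use the pair (3). Otherwise use
$$f^\pm=z^T\hat\theta_k\pm h\,I(z^TMz>3/4).\tag{6}$$

The matrix $M$ stands in for $Luu^T$. A solution need not reveal a direction in which the loss is flat. When it does not, it identifies a large set of covariate values at which responses seldom fall near the fitted plane. This is enough for Proposition 1.

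**Theorem 2.** *Under (A1)–(A3), with probability at least $1-1/n$,*
$$\mathcal E_s(\hat f_{SLL})\le C\Lambda^{13}\tilde\psi_s\quad\text{for all }s=1,\dots,n.$$

### 2.4. Computation

After slack variables are introduced, (1), (2) and (5) are linear. Thus SLL solves at most $K(1+n|\mathcal R|)$ linear programs, each with $O(p^2+n)$ variables and constraints.

To study whether the term $s^2/n$ can be avoided, we use the statistical query model (Kearns, 1998; Feldman et al., 2017). An algorithm adaptively submits functions $G(X,Y)$ with values in $[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $m=EG$ with an arbitrary error of size at most $\max\{1/n,\sqrt{m(1-m)/n}\}$, which is the accuracy of a mean of $n$ observations. The algorithm may be randomized and may output any predictor.

**Theorem 3.** *There is an algorithm, making a number of $\mathrm{VSTAT}(n)$ queries polynomial in $(n,p,K)$, whose output under (A1)–(A3) satisfies $\mathcal E_s\le C\Lambda^{13}\tilde\psi_s$ for all $s=1,\dots,n$.*

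## 3. Lower Bounds

We first show that some nonlinear step is necessary.

**Proposition 2.** *Let $C\log^2n\le s\le n$ and $p\ge s^2$. For every estimator whose $K$ outputs are planes, there is a law satisfying (A1)–(A3) under which $\mathcal E_s\ge c\sqrt{s/n}/\log n$ with probability at least $1/2$.*

This covers separate, composite and fused linear fits with any tuning. The other lower bounds use the following family.

**Example 1.** Let $Y$ equal $-1,0,1$ with probabilities $\tau_1,w,1-\tau_1-w$. Under $P_0$, $X\sim N(0,I)$ independently of $Y$. For an $s$-sparse unit vector $v$, define $P_v$ by the same law of $Y$ and
$$X\mid Y=\pm1\sim N(\pm gv,I),\qquad X\mid Y=0\sim N\{0,I-(1-\delta^2)vv^T\},$$
where $\delta$ is small.

Under $P_0$, the atom at zero holds the slopes at zero. Under $P_v$, the slopes can move along $v$ and gain about $g$ at a fraction $w$ of the levels. The mean shift is difficult to detect when $g^2$ is below $s/n$. The reduced variance is carried by only $nw$ observations, and efficient detection needs about $s^2$ of them. At these limits, the product $gw$ is the extra term in $\tilde\psi_s$.

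**Theorem 4.** *Let $s\le n$ and $p\ge s^2$.*

*(i) If $s\ge C\log^2n$, then for every estimator there is a law satisfying (A1)–(A3) under which $\mathcal E_s\ge c\psi_s/\log^2n$ with probability at least $1/2$.*

*(ii) If $Q\ge1$ and $s\ge C\log^2(nQ)$, then for every algorithm making at most $Q$ queries there are a law satisfying (A1)–(A3) and a valid $\mathrm{VSTAT}(n)$ oracle under which $\mathcal E_s\ge c\tilde\psi_s/\log^3(nQ)$ with probability at least $1/2$.*

Table 1: Optimal excess loss up to logarithmic factors, for $K\ge\sqrt{n/s}$ and under the conditions of Theorem 4.

| | $s\le n\le s^2$ | $s^2\le n\le s^3$ | $n\ge s^3$ |
|---|---|---|---|
| All estimators | $s/n$ | $s/n$ | $s/n$ |
| Polynomially many queries (rate also attained by SLL) | $\sqrt{s/n}$ | $s^{5/2}/n^{3/2}$ | $s/n$ |

**Remark 1.** The competing planes in the proof of Theorem 4 share one slope vector over an interval of levels and have zero slopes elsewhere. This is the structure that fused penalties target. Restricting the benchmark to it would not improve either rate.

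## 4. Conclusion and Discussion

Under (A1)–(A3), the use of many quantile levels improves the worst-case rate of prediction, even when the slopes have nothing in common. At a single level the minimax and statistical query rates agree up to logarithms. With many levels they differ by a factor as large as $\sqrt s$, reached at $n=s^2$.

Theorem 4(ii) is unconditional, but it concerns statistical query algorithms. For arbitrary polynomial-time algorithms it is evidence and not a proof. The results concern prediction, since under (A1)–(A3) the best coefficients need not be unique. The logarithmic factors and thresholds were chosen to simplify the proofs and are too conservative for practical use. Levels approaching 0 or 1 are not covered.

## Appendix

Write $P_n$ for the empirical measure and $d=p+1$. Within the upper bound proofs, $C$ does not depend on $A$. We choose $A$ last, so that $L$ exceeds each of the finitely many constants that occur. Conditions (A1) and (A3) give
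$$R_k(0)\le1,\qquad R_k(\theta)\ge\min(a,1-b)(\|\theta\|/\kappa-1).\tag{7}$$
Hence $\theta^*_{ks}$ exists, $\|\theta^*_{ks}\|\le C$ and $\|\theta^*_{ks}\|_1\le C\sqrt s$.

**Proof of Proposition 1.** By convexity, $\ell(q,y)$ is at most the average loss obtained by assigning $v_{2k-1}$ and $v_{2k}$ to level $k$. Reassignment leaves the sum of the terms $(v_j-y)_+$ unchanged. It therefore lowers the average loss by
$$\frac{b-a}{2K^2}\sum_kk(v_{2k-1}+v_{2k}-q_k^--q_k^+)=\frac{b-a}{2K^2}\int\sum_kk\{n_k(t)-n_k'(t)\}\,dt.$$
Here $n_k(t)$ and $n_k'(t)$ count the values at level $k$ that are at most $t$, before and after reassignment.

Suppose that $j$ of the $n_k(t)$ equal 2 and $N(t)$ equal 1. The sum $\sum_kkn_k(t)$ is smallest when the twos come first, followed by the ones. So the integrand is at least
$$\sum_{i=1}^{N(t)}\{(j+i)-(j+\lceil i/2\rceil)\}\ge\frac{N(t)^2-N(t)}4.$$
Finally, $\int N=KD$, and $\int N^2\ge K^2D^2/W$ by the Cauchy–Schwarz inequality. ∎

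**Lemma 1.** *Assume (A1)–(A3), and let $\zeta_s=L^{10}s^2/n$. With probability at least $1-1/n$, the following hold for all $k$, all $s,s'\le n$ and all $h=r/(16L^2)$ with $r\in\mathcal R$.*

*(a) $P_n|y|\le8n$. If $\|\theta-\theta^*_{ks}\|_1\le6Ln^2$, then*
$$|(\hat R_k-R_k)(\theta)-(\hat R_k-R_k)(\theta^*_{ks})|\le\eta(\|\theta-\theta^*_{ks}\|_1+1/n).$$

*(b) If $\|v\|\le1$, then $\sum_i(z_i^Tv)^2I(|z_i^Tv|>L)\le L^2(1+\|v\|_1^2)$.*

*(c) If $\|M\|_1\le17Ls$, then $P(z^TMz>\frac14)\le2P_n(z^TMz>0)+\zeta_s$, and the same holds with $P$ and $P_n$ exchanged. Moreover, for every $\theta$,*
$$P(z^TMz>\tfrac14,|y-z^T\theta|\le h)\le2P_n(z^TMz>0,|y-z^T\theta|\le2h)+\zeta_s+\frac{\eta^2\|\theta-\theta^*_{ks'}\|_1^2}{h^2}.$$

**Proof.** (a) The first claim fails with probability at most $1/(8n)$, by Markov's inequality. Let $Z_B$ be the supremum of the displayed left side over $\|\theta-\theta^*_{ks}\|_1\le B$.

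We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\epsilon_i$, convex increasing $\Phi$, and 1-Lipschitz $\phi_i$ vanishing at zero, it states that $E\Phi(\frac12\sup_t|\sum\epsilon_i\phi_i(t_i)|)\le E\Phi(\sup_t|\sum\epsilon_it_i|)$, with suprema over any bounded set. Together with symmetrization and (A2), this gives, for $\lambda>0$,
$$Ee^{\lambda Z_B}\le E\exp\Big(4\lambda B\Big\|\frac1n\sum_i\epsilon_iz_i\Big\|_\infty\Big)\le2d\exp(C\lambda^2B^2/n).$$
Thus $\Pr(Z_B>\eta B/2)\le2de^{-cL^6}$. Take a union bound over $k$, $s$ and $B=2^j/n\le12Ln^2$, $j\ge0$.

(b) For a unit vector $u$ and a set $J$ of $m$ observations, (A2) gives $E\exp\{\sum_J(z_i^Tu)^2/\kappa^2\}\le2^m$. Take a $1/2$-net of size at most $5^j$ on each support of size $j$. Outside an event of probability at most
$$\sum_{j,m\ge1}(5d)^j(2n)^me^{-(j+m)L^2/(32\kappa^2)},$$
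we have $\sum_J(z_i^Tu)^2\le(j+m)L^2/8$ for all $j$, $J$ and $j$-sparse unit vectors $u$.

Given $v\ne0$, put $j=\lceil\|v\|_1^2\rceil$. Split its coordinates, in decreasing order of magnitude, into blocks of size $j$. The block norms sum to at most $1+\|v\|_1/\sqrt j\le2$. For $J=\{i:|z_i^Tv|>L\}$, the sum $S$ in (b) therefore satisfies $mL^2\le S\le(j+m)L^2/2$. Hence $S\le jL^2$.

(c) By (A2) we may assume $\max_i\|z_i\|_\infty\le L$, and $P(\|z\|_\infty>L)\le1/n$. Let $j=\max\{1,\lceil\|\theta-\theta^*_{ks'}\|_1/h\rceil\}$. The last claim is trivial unless $j\le2n$.

The matrix $M$ is a convex combination of signed matrix units multiplied by $17Ls$. The vector $\theta-\theta^*_{ks'}$ is a convex combination of signed coordinate vectors multiplied by $jh$. Average $\lceil Cs^2L^6\Lambda\rceil$ and $\lceil Cj^2L^2\Lambda\rceil$ independent draws from these combinations to obtain $\tilde M$ and $\tilde\theta-\theta^*_{ks'}$. For each $z$ with $\|z\|_\infty\le L$, Hoeffding's inequality gives
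$$|z^T(\tilde M-M)z|\le1/8,\qquad|z^T(\tilde\theta-\theta)|\le h/2,$$
except with probability $1/n$ over the draws. When these hold, the event
$$H=\{z^T\tilde Mz>1/8,\ |y-z^T\tilde\theta|\le3h/2\}$$
lies between the two events in the claim.

For fixed $k,s,s',r,j$, the logarithm of the number of possible events $H$ is at most $C(s^2L^6+j^2L^2)\Lambda^2$. By Bernstein's inequality, each $H$ satisfies $P(H)\le2P_n(H)+Cx/n$ and $P_n(H)\le2P(H)+Cx/n$, except with probability $2e^{-x}$. Take a union bound over the events and indices, and then average over the draws. The total additive error is at most
$$CA^{-4}(s^2L^{10}+j^2L^6)/n,$$
which is within the stated bound. Dropping the condition on $y$ proves the other two claims.

For large $A$, the failure probabilities in (a)–(c) sum to at most $1/n$. ∎

**Lemma 2.** *Assume (A1)–(A3). Suppose we have vectors $\hat\theta_k$, radii $r_{ks}\in[0,L]$, pairs $f^\pm_{ks}$ of the form (3) or (6), and numbers $U_{ks}$. Suppose that for all $k,s$,*

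*(P1) $R_k(\hat\theta_k)\le U_{ks}\le R_k(\theta^*_{ks})+C\gamma_s$.*

*Suppose also that, whenever $T_s\le L$,*

*(P2) $U_{ks}\le R_k(\theta^*_{ks})+25\gamma_s(r_{ks}+1/n)$;*

*(P3) $\frac12\{R_k(f^-_{ks})+R_k(f^+_{ks})\}\le\min_{s'}U_{ks'}+(L\gamma_s+\zeta_s)r_{ks}$, and $E|f^+_{ks}-f^-_{ks}|\ge r_{ks}/L^4$.*

*Then the output $\hat f$ of Step 3 satisfies $\mathcal E_s(\hat f)\le C\gamma_s\min(1,T_s)$ for all $s$.*

**Proof.** Bars denote averages over $k$. Suppose $\hat s$ exists, and write $\bar r,\gamma,\zeta,T$ for the quantities at $\hat s$. Then $T\le\bar r\le L$, so $\gamma\le1$. By (P1) and (7), $\|\hat\theta_k\|\le C$.

Each of the $2K$ merged functions is within 1 of a plane with coefficient norm at most $2L$. By (A2), $EW\le2+4L\kappa\sqrt{\log(4K)}\le L^2$. By (P3), $ED\ge\bar r/L^4\ge2L^2/K$. Since $E(D^2/W)\ge(ED)^2/EW$, the expected gain in Proposition 1 is at least
$$\frac{(b-a)(ED)^2}{16L^2}\ge\frac{\bar r^2}{L^{11}}\ge L^2(\gamma+\zeta)\bar r.$$
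With (P3), this gives $R(\hat f)\le\bar U_s-50\gamma\bar r$ for every $s$. Take $s=\hat s$ and use (P2) and $\bar r\ge1/n$. We obtain $\mathcal E_{\hat s}(\hat f)\le0$, and hence $\mathcal E_s(\hat f)\le0$ for all $s\le\hat s$.

For $s>\hat s$, or for every $s$ if $\hat s$ does not exist, we have $R(\hat f)\le\bar U_s$ and $\bar r_s<T_s$. Then (P1) gives $\mathcal E_s\le C\gamma_s$. If $T_s\le1$, (P2) gives $\mathcal E_s\le50\gamma_sT_s$. ∎

**Proof of Theorems 1 and 2.** The quantity $\gamma_s\min(1,T_s)$ is at most $L^{26}\psi_s$ for SEL and at most $L^{26}\tilde\psi_s$ for SLL. It therefore suffices to verify (P1)–(P3) on the event of Lemma 1.

Fix $k$ and suppress it. Define
$$\Delta_s=\theta_s^*-\hat\theta,\qquad F_s=\hat R(\theta_s^*)-\hat R(\hat\theta),\qquad U_s=R(\theta^*_s)+2\eta\|\Delta_s\|_1-F_s+\eta/n.$$
Since $\|\hat\theta\|_1\le P_n|y|/(4\eta)\le n^2$, Lemma 1(a) applies to every plane used below. It gives
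$$R(\theta)\le U_s-\eta\|\Delta_s\|_1+\hat R(\theta)-\hat R(\hat\theta)+\eta\|\theta-\hat\theta\|_1.\tag{8}$$
Optimality in (1) and sparsity of $\theta_s^*$ give
$$F_s\ge4\eta(\|\hat\theta\|_1-\|\theta^*_s\|_1)\ge4\eta(\|\Delta_s\|_1-2\sqrt s\|\Delta_s\|).\tag{9}$$

*Property (P1).* The first inequality follows from (8). By (9), $U_s-R(\theta_s^*)\le6\eta\|\theta_s^*\|_1+\eta/n\le C\gamma_s$.

Now fix $s$ with $T_s\le L$ and suppress it too. Then $\gamma,\zeta\le L^{-12}$. By (P1) and (7), $\|\Delta\|\le C\le L$.

*Property (P2).* If $F\ge2\eta\|\Delta\|_1$, the claim is immediate. Otherwise (9) gives $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. It also gives $F\ge-4\eta\|\Delta\|_1$, so
$$U-R(\theta^*)\le24\gamma\|\Delta\|+\eta/n.$$
This suffices if $\|\Delta\|<1/n$. If not, take $r\in\mathcal R$ with $r/2<\|\Delta\|\le r$. It is enough to show that $r$ passes.

The vector $u^*=\Delta/r$ satisfies (2), because $F<2\eta\|\Delta\|_1\le8\gamma r$. This proves (P2) for SEL.

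For SLL, take $M^*=Lu^*u^{*T}$, so that $\|M^*\|_1\le16Ls$. Write $\xi=z^Tu^*$. By (A2), (A3) and the Paley–Zygmund inequality,
$$P\{z^TM^*z\ge L/(16\kappa^2)\}=P\{|\xi|\ge1/(4\kappa)\}\ge1/(4\kappa^4).\tag{10}$$
The first coordinate of $z$ is 1, so a threshold of size at most $L$ can be absorbed into the matrix in Lemma 1(c). That lemma gives $P_n\{z^TM^*z>L/(32\kappa^2)\}\ge1/(16\kappa^4)$. As $z^TM^*z\ge0$, the second constraint in (5) follows for large $A$.

For the third constraint, use the identity
$$\rho_\tau(e-q)-\rho_\tau(e)=(\omega-\tau)q+\rho_\omega(e-q)-\rho_\omega(e).\tag{11}$$
Since $\rho_{\omega_i}(e_i)=0$, (4) yields
$$P_n\rho_\omega(e-r\xi)\le F+4\eta\|\Delta\|_1\le24\gamma r.$$
The definition of $\sigma$ gives $\rho_\omega(e-q)\ge\frac12(\sigma q-|e|)_+$. If $|\xi|\le L$ and $|e|\le2h=r/(8L^2)$, then
$$\varphi(u^*,M^*)\le L^2(|\xi|+\sigma\xi)-\tfrac14\le2L^2\{(\sigma\xi)_+-|e|/r\}.$$
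If $|\xi|>L$, then $\varphi(u^*,M^*)\le2L\xi^2$. Therefore
$$\varphi(u^*,M^*)_+I(|e|\le2h)\le\frac{4L^2}r\rho_\omega(e-r\xi)+2L\xi^2I(|\xi|>L).\tag{12}$$
By Lemma 1(b), the empirical mean of the right side is at most $96L^2\gamma+34L^3s/n\le L^3\gamma$. So $r$ passes.

*Property (P3).* Let $r=r_{ks}$ and fix any $s'$. If $r=0$, use (P1). Otherwise there are two cases.

Case 1. The pair is (3). Put $\tilde u=u/\max(1,\|u\|)$, which satisfies (2) by convexity. By (8), $R(f^-)\le U_{s'}$ and $R(f^+)\le U_{s'}+12\gamma r$. By (A3), $E|f^+-f^-|\ge r/(8\kappa L^3)\ge r/L^4$.

Case 2. The pair is (6), so $\|u\|<1/(8L^3)$. Apply Lemma 1(b) to $8L^3u$ to obtain
$$P_n(L^2|z^Tu|>1/8)\le(1+1024L^6s)/n\le\zeta.$$
At every other observation, $z^TMz>1/2$ implies $\varphi(u,M)>1/8$. Thus (5) gives $P_n(z^TMz>1/2,|e|\le2h)\le8L^3\gamma+\zeta$. By Lemma 1(c), with $e=Y-z^T\hat\theta$,
$$\pi:=P(z^TMz>3/4,|e|\le h)\le16L^3\gamma+3\zeta+(\eta\|\Delta_{s'}\|_1/h)^2.$$
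The average of $\rho_\tau(e-h)$ and $\rho_\tau(e+h)$ is $\rho_\tau(e)+\frac12(h-|e|)_+$. Using $\pi\le1$, the inequality $\min(1,x^2)\le x$ for $x\ge0$, and (8), we get
$$\tfrac12\{R(f^-)+R(f^+)\}\le R(\hat\theta)+h\pi\le R(\hat\theta)+\eta\|\Delta_{s'}\|_1+(L\gamma+\zeta)r\le U_{s'}+(L\gamma+\zeta)r.$$

The second constraint in (5) gives $P_n(z^TMz>1)\ge1/L$. By Lemma 1(c), $P(z^TMz>3/4)\ge1/(4L)$. Hence $E|f^+-f^-|\ge h/(2L)\ge r/L^4$. ∎

**Proof of Theorem 3.** We carry out Steps 1 and 2 for the population, using inexact gradients as in Feldman, Guzmán and Vempala (2017). We then apply Lemma 2 with $U_{ks}=R_k(\hat\theta_k)$ and $\zeta_s=L^{10}s^2/n$. Indices are suppressed as before.

Suppose a function is bounded by $B$ and vanishes outside an event of probability $\mu$. Two queries estimate its mean within $2B\max(1/n,\sqrt{\mu/n})$. We restrict unbounded integrands to $\mathcal G=\{\|z\|_\infty\le L\}$, for which $P(\mathcal G^c)\le n^{-4}$. By the Cauchy–Schwarz inequality, this changes each coordinate of a subgradient of $R$ by at most $\kappa n^{-2}$. Such coordinates can therefore be estimated within $\eta/4$.

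*Step 1.* In $R(\theta)+4\eta\|\theta\|_1$, replace $\rho_\tau$ and $|\cdot|$ by their Moreau envelopes with parameter $\nu=\eta/\{n(1+4\eta d)\}$. This changes the objective by at most $\eta/(2n)$. The new objective is convex, nonnegative and at most 1 at zero. Its gradient has a polynomially bounded Lipschitz constant and can again be estimated within $\eta/4$ in each coordinate.

Start at zero. While some estimated partial derivative exceeds $\eta/2$ in magnitude, take a small step in that coordinate. Each step lowers the objective by an inverse polynomial. After polynomially many steps we reach $\hat\theta$ with gradient at most $\eta$ in sup-norm. By convexity,
$$R(\hat\theta)-R(\theta^*)\le4\eta(\|\theta^*\|_1-\|\hat\theta\|_1)+\eta\|\Delta\|_1+\eta/n\le8\gamma\|\Delta\|-3\eta\|\Delta\|_1+\eta/n.\tag{13}$$
The middle expression is at most $5\eta\|\theta^*\|_1+\eta/n$, which proves (P1).

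Let $\tau-\omega$ be the derivative of the smoothed check function at $e=Y-z^T\hat\theta$. Then
$$\omega\in[0,1],\qquad\rho_\omega(e)\le\nu,\qquad\|E(\omega-\tau)z\|_\infty\le5\eta.$$
Define $\sigma$ and $\varphi$ from $\omega$ as in Section 2.3.

*Step 2.* Only $s$ with $T_s\le L$ need be considered. For each $r\in\mathcal R$, seek $(u,M)$ with $\|u\|_1\le4\sqrt s$ and $\|M\|_1\le16Ls$ that passes three checks:

1. The estimate of $R(\hat\theta+ru)-R(\hat\theta)$, which is accurate to $\gamma r$, is at most $8\gamma r$.
2. The estimate of $P(z^TMz>1)$, which is accurate to $1/(4L)$, is at least $1/(2L)$.
3. The estimate of $\mu=P(H)$ is at most $\mu_0=L^3\gamma+\zeta$, where $H=\{\varphi(u,M)>1/8,\ |e|\le2h\}\cap\mathcal G$.

Any such point gives (P3), with the pair chosen as in Section 2.3. In Case 1, convexity gives $R(f^+)\le R(\hat\theta)+9\gamma r$. In Case 2, (A2) gives $P(L^2|z^Tu|>1/8)\le n^{-4}$, so $\pi\le3\mu_0$; also $P(z^TMz>3/4)\ge1/(4L)$.

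By (13), (P2) needs proof only when $R(\hat\theta)-R(\theta^*)>\eta/n$ and $\|\Delta\|\ge1/n$. Then $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. Define $r,u^*,M^*$ as in the previous proof. Equations (10)–(12) give
$$R(\hat\theta+ru^*)\le R(\hat\theta),\qquad E\min(z^TM^*z,L)I_{\mathcal G}\ge2,\qquad E\varphi(u^*,M^*)_+I(|e|\le2h)\le CL^2\gamma.$$
We claim that each failed check supplies a vector, of polynomially bounded norm, whose inner product with $(u-u^*,M-M^*)$ is at least $1/n$.

If check 1 fails, use an estimated subgradient of $R$ at $\hat\theta+ru$. The inner product is at least $7\gamma-2\gamma$.

If check 2 fails, the concave function $E\min(z^TMz,L)I_{\mathcal G}$ is at most $7/4$ at $M$. Use minus an estimated supergradient. The inner product is at least $1/4-CL^3s/\sqrt n\ge1/8$.

If check 3 fails, then $\mu\ge\mu_0/2$. Holding $H$ fixed, use the estimated gradient of the affine function $E\varphi I_H$. The inner product is at least
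$$\mu/8-CL^2\gamma-CL^3s\sqrt{\mu/n}\ge\mu/16.$$

This proves the claim. Step against the vector by an inverse-polynomial amount and project onto the two $\ell_1$ balls. The squared distance to $(u^*,M^*)$ then falls by an inverse polynomial. So all checks pass within a fixed polynomial number of steps. We declare a radius to fail if this number is exceeded, and (P2) follows. ∎

**Lemma 3.** *In Example 1, let $n\ge C$, $p\ge s^2$, $0\le w\le(1-b)/4$ and $n^{-1/2}\le g\le1$. Put $m_0=a(1-b)$, $\delta=m_0g/4$ and $\bar g=g/\sqrt{\log n}$. Let $t$ be an integer in $[1,s/2]$, and suppose*
$$2g^2t/s+wt^2/s^2\le\chi\le c_0\bar g^2,$$
*where $c_0\in(0,1)$ is a sufficiently small constant. There is a set $V$ of at least $t!$ unit vectors, each $s$-sparse, such that every $P_v$ satisfies (A1)–(A3). With $N_0=C\sqrt n/\chi$, moreover:*

*(i) For each $G\in L^2(P_0)$, $|E_vG-E_0G|^2\le2\chi\operatorname{Var}_0G$ for all but at most $N_0$ vectors in $V$.*

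*(ii) For each predictor, $\mathcal E_s\ge c\bar g(1/K+w+\bar g)$ under $P_v$ for all but at most $N_0$ vectors in $V$.*

**Proof.** Given $Y$, a unit projection $z^Tu$ is normal with absolute mean at most $\sqrt2$ and variance at most 1. Given $Y=\pm1$, an event of probability at least $3/4$, its first absolute moment exceeds $1/3$. Thus (A1)–(A3) hold for $\kappa\ge4$.

A random $s$-subset of $\{1,\dots,p\}$ meets a given one in at least $t$ points with probability at most $\binom st(s/p)^t\le1/t!$. Greedy selection therefore gives at least $t!$ subsets with pairwise intersections smaller than $t$. Let $V$ consist of their normalized indicator vectors.

(i) Put $J_v=dP_v/dP_0-1$. Gaussian integration gives
$$E_0J_uJ_v=(1-w)(e^{g^2u^Tv}-1)+w\big[\{1-(1-\delta^2)^2(u^Tv)^2\}^{-1/2}-1\big].$$
This lies in $[0,\chi]$ for distinct $u,v\in V$, and is at most $2+1/\delta\le C\sqrt n$ for $u=v$. Suppose $N>0$ vectors violate (i). Sum their $J_v$ with the signs of $E_0GJ_v$. The Cauchy–Schwarz inequality gives $2\chi N^2\le CN\sqrt n+\chi N^2$, so $N\le N_0$.

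(ii) Let $q^0$ be a vector of $\tau_k$-quantiles of $Y$. Its risk is the same under all these laws. We first bound the benchmark.

Put $\lambda=1/(1+2\sqrt{\log n})$, $\xi=X^Tv$ and $m_k=\tau_kP(Y=1)+(1-\tau_k)\tau_1\in[m_0,1]$. Conditioning on $Y$ gives
$$R_k(\lambda\xi)-R_k(0)\le-m_k\lambda g+w\lambda\delta+E_v(\lambda|\xi|-1)_+\le-m_0\lambda g/2,\tag{14}$$
because the last expectation is at most $\lambda n^{-2}$. Also $R_k(0)-R_k(q_k^0)=(\tau_k-\tau_1-w)_+$.

Use $\lambda\xi$ at the levels $\tau_k\le\tau_1+w+m_0\lambda g/4$, and $q^0_k$ elsewhere. The former levels make up a fraction at least $\max(1/K,\,w+m_0\lambda g/4)$, and each gains at least $m_0\lambda g/4$. Hence
$$R(q^0)-\frac1K\sum_kR_k(\theta^*_{ks})\ge c\bar g(1/K+w+\bar g).\tag{15}$$

Now take any predictor $f$. Truncating it to $[-1,1]$ cannot increase its loss, so assume this has been done. Put
$$G=\ell\{f(X),Y\}-\ell(q^0,Y),\qquad\varepsilon(X)=E_0(G\mid X),\qquad D=\frac1K\sum_k|f_k-q^0_k|.$$
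The function $q\mapsto E_0\rho_{\tau_k}(Y-q)$ has slope $\tau_1-\tau_k$ on $(-1,0)$ and slope $\tau_1+w-\tau_k$ on $(0,1)$. Therefore
$$\varepsilon(X)\ge\frac1K\sum_k\operatorname{dist}(\tau_k,\{\tau_1,\tau_1+w\})\,|f_k-q_k^0|.$$
Separating the levels at distance less than $x$ gives $D\le\varepsilon/x+8x/(b-a)+4/K$ for every $x>0$. Hence $G^2\le D^2\le C(\varepsilon+K^{-2})$.

By (i), for all but $N_0$ vectors,
$$E_vG\ge E_0\varepsilon-C\sqrt{\chi(E_0\varepsilon+K^{-2})}\ge-C(\chi+\sqrt\chi/K).$$
Adding (15) proves (ii) when $c_0$ is small enough. ∎

**Proof of Theorem 4.** (i) In Lemma 3 take
$$w=0,\qquad t=\lfloor c_0s/(2\log n)\rfloor,\qquad g^2=t/n,\qquad\chi=2g^2t/s.$$
Then $N_0\le Cn^{5/2}$, and the condition on $s$ ensures $\log(t!/N_0)\ge2t$.

Draw $v$ uniformly from $V$. If the data come from $P_0$, then $v$ is exceptional for the output, in the sense of Lemma 3(ii), with probability at most $N_0/t!$. The Kullback–Leibler divergence of $P_v^n$ from $P_0^n$ is $ng^2/2=t/2$. By the data processing inequality, the probability of the same event with data from $P_v$ is at most $(t/2+\log2)/(2t)\le1/2$. Since $\bar g\ge c\sqrt{s/n}/\log n$, the claim follows for some $v$.

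(ii) Take
$$t=\lceil C\log(nQ)\rceil,\qquad g^2=\frac s{16tn},\qquad w=\min\Big\{\frac{1-b}4,\frac{s^2}{8t^2n}\Big\},\qquad\chi=\frac1{4n}.$$
The condition on $s$ ensures the hypotheses of Lemma 3, and $t!\ge2(Q+1)N_0$.

Fix the algorithm's randomness and answer every query by its $P_0$-mean. This determines at most $Q$ queries and one output. At least half of the vectors in $V$ are exceptional for none of them.

For such a $v$ and any of these queries $G$, put $m=E_vG$ and $x=|E_vG-E_0G|$. Lemma 3(i) gives
$$x^2\le\frac{E_0G(1-E_0G)}{2n}\le\frac{m(1-m)+x}{2n}.$$
Thus $x\le\max\{1/n,\sqrt{m(1-m)/n}\}$, and all the answers are valid under $P_v$.

Let the oracle for $P_v$ return the $P_0$-mean whenever that is valid, and the true mean otherwise. Averaging over the randomness, there is a $v$ for which, with probability at least $1/2$,
$$\mathcal E_s\ge c\bar g(1/K+w+\bar g)\ge c\tilde\psi_s/\log^3(nQ).\qquad∎$$

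**Proof of Proposition 2.** Keep the law of $Y$ from Example 1, with $w=(1-b)/4$. Let $S$ be a fixed set of $s_0=s-1$ covariates. Let $v$ have independent uniform entries $\pm s_0^{-1/2}$ on $S$ and zeros elsewhere. For an independent standard normal vector $N$, put
$$X_S=Y(N_S+gv_S),\qquad X_{S^c}=N_{S^c},\qquad g^2=\frac{c_1s_0}{n\log n},$$
where $c_1$ is small. Conditions (A1)–(A3) and inequality (14) hold as in Lemma 3. By Jensen's inequality, deleting slopes outside $S$ never increases the risk. So every plane has nonnegative excess at every level.

Consider a level $\tau_k\le\tau_1+w$ and a plane $\alpha+X^T\beta$. Apply (11) with $e=Y$, taking $\omega=1,\ (\tau_k-\tau_1)/w,\ 0$ for $Y=-1,0,1$. Since $E\omega=\tau_k$, the linear term has mean $-m_kg\beta^Tv$.

The remaining terms are nonnegative. Keep only $Y=1$ if $\alpha\ge0$, and only $Y=-1$ otherwise. Their mean is then at least $cE(\xi-1)_+$, where $\xi\sim N(g\beta^Tv,\|\beta\|^2)$. For small $g$ it follows, with $0/0=0$, that
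$$R_k(\alpha+X^T\beta)-R_k(0)\ge-g|\beta^Tv|+c(\|\beta\|/4-1)_+\ge-4g\frac{|\beta^Tv|}{\|\beta\|}.\tag{16}$$

Given the data, the signs of $v$ are independent. Each has posterior mean $\tanh(\mu Z)$, where $\mu^2\le ng^2/s_0\le1$ and, given the responses and the sign, $Z\sim N(\pm\mu,1)$. Since $|\tanh x|\le|x|$, every data-dependent unit vector $\hat u$ satisfies
$$E(\hat u^Tv)^2\le\frac1{s_0}+\frac{2ng^2}{s_0}=\frac1{s_0}+\frac{2c_1}{\log n}.$$

Take $c_1$ small, and then the constant in the condition on $s$ large. By Markov's inequality, with probability at least $1/2$, the average of the right side of (16) over these levels is at least $-m_0\lambda g/4$. These levels make up a fraction at least $w$. Comparison with (14) gives
$$\mathcal E_s\ge wm_0\lambda g/4\ge c\sqrt{s/n}/\log n.$$
This holds with probability at least $1/2$ for some fixed $v$. ∎
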